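\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[letterpaper,margin=1.2in]{geometry}
\usepackage[colorlinks=true,citecolor=red,linkcolor=blue]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\mathsf{Var}}

\title{Density Estimation with Contaminated Data:\\
The Minimax Rate from One Pair of Hypotheses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of a theorem of Liu and Gao on estimating $f(0)$
from an i.i.d.\ sample
$$X_1,\dots,X_n\sim(1-\epsilon)f+\epsilon g.$$
When $f$ and $g$ have H\"older smoothness $\beta_0$ and $\beta_1$, and
$g(0)\le m$, the theorem identifies the order of the minimax squared error as
$$[n^{-\frac{2\beta_0}{2\beta_0+1}}]\vee[\epsilon^2(1\wedge m)^2]\vee
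[n^{-\frac{2\beta_1}{2\beta_1+1}}\epsilon^{\frac{2}{2\beta_1+1}}].$$
The original lower bound uses a separate construction for each term. We obtain
all three terms from one pair of hypotheses, built from the normal density
$\phi(x)$ and the density $x^2\phi(x)$. The argument uses a single bandwidth,
shared with the upper bound, and has no case distinctions. The same construction
gives the minimax rate under arbitrary contamination.
\end{abstract}

\section{Introduction}

Estimating a smooth density at a point is a textbook problem of nonparametric
statistics \cite{tsybakov}. In its contaminated version, one has to recover
$f(0)$ from independent observations
\begin{equation}\label{eq:model}
X_1,\dots,X_n\sim(1-\epsilon)f+\epsilon g,
\end{equation}
where the density $g$ is an unknown nuisance. Robust statistics reads $g$ as the
law of the outliers \cite{huber}. Multiple testing reads it as the alternative,
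with $f$ as the null \cite{efron}.

Liu and Gao \cite{liugao} determined the difficulty of this problem. If $f$ is
$\beta_0$-smooth, $g$ is $\beta_1$-smooth and $g(0)\le m$, their main theorem
says that the minimax squared error has order
\begin{equation}\label{eq:rate}
[n^{-\frac{2\beta_0}{2\beta_0+1}}]\vee[\epsilon^2(1\wedge m)^2]\vee
[n^{-\frac{2\beta_1}{2\beta_1+1}}\epsilon^{\frac{2}{2\beta_1+1}}].
\end{equation}
The upper bound is a bias and variance calculation. The work lies in the lower
bound, which they prove term by term. For the third term, $g$ must be perturbed
around a point where it vanishes, while staying nonnegative and keeping its zero.
Their idea is to use two perturbations of equal height. The wider one is added to
$g$ and is offset in the mixture by a change of $f$. The narrower one is
subtracted from $g$ and restores $g(0)=0$.

We keep this idea and simplify the proof by two observations. First, the wider
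perturbation cancels in the mixture, so there is no reason to let its width
shrink with $n$. At constant width it meets both smoothness constraints, whichever
is stronger, and it produces the second term of \eqref{eq:rate} as well. Second,
both perturbations can be made from the difference $f-g$ itself. The wide one
then replaces $g$ by a convex combination of $g$ and $f$. If $f$ is unimodal
about $0$, the multiple of $f$ that has been added dominates whatever the narrow
one removes, and nonnegativity takes one line. Applying the narrow perturbation
to $f$ too gives the first term. Thus one pair of hypotheses proves the whole
lower bound.

For linear functionals over convex classes, the theory of Donoho and Liu
\cite{donoholiu} and of Polyanskiy and Wu \cite{polyanskiywu} explains why a single
pair should suffice. It leaves the pair to be found, and we do not rely on it.
Density estimation under contamination with global losses is studied in
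\cite{cgr16,uppal,zhangren}. We know of no proof of \eqref{eq:rate} other than
that of \cite{liugao}. Our contribution is the construction in
Lemma~\ref{lem:pair}. The upper bound follows \cite{liugao} and
\cite[Section 1.2]{tsybakov}, and the two-point inequality is due to Brown and
Low \cite{brownlow}. Both are proved here, so no outside result is needed. Our
perturbation is a Hermite polynomial times a normal density; functions of this
kind were used by Kim \cite{kim} in lower bounds for normal mixtures.

Section~\ref{sec:structured} states the theorem and presents the estimator and
the two hypotheses. Section~\ref{sec:arbitrary} treats arbitrary contamination.
Section~\ref{sec:discussion} compares the argument with the original one and
covers higher dimensions. The proofs are collected in Section~\ref{sec:proofs}.
We do not revisit the separate results of \cite{liugao} on adaptation.

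Finally, we fix some notation. The symbols $\vee$ and $\wedge$ denote maximum and
minimum. We write $A\lesssim B$ if $A\le CB$ with $C$ depending only on
$\beta_0,\beta_1,L_0,L_1$, and $A\asymp B$ if also $B\lesssim A$. Expectation
under $n$ independent draws from $p$ is $\E_{p^n}$, and
$\chi^2(\wt p,p)=\int(\wt p-p)^2/p$. The standard normal density is $\phi$.

\section{Minimax Rates with Structured Contamination}\label{sec:structured}

\subsection{The Result and a Reformulation}

For $\beta\ge0$, $k=\lfloor\beta\rfloor$ and a $k$ times differentiable function
$u$ on $\mathbb R$, consider the seminorm
$$[u]_\beta=\sup_{x\ne y}\frac{|u^{(k)}(x)-u^{(k)}(y)|}{|x-y|^{\beta-k}}.$$
It is finite when $u^{(k)}$ and $u^{(k+1)}$ are bounded, and it scales as
\begin{equation}\label{eq:scaling}
[u(\cdot/h)]_\beta=h^{-\beta}[u]_\beta .
\end{equation}
Let $\mathcal P(\beta,L)$ be the set of probability densities with
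$[u]_\beta\le L$. This is the class used in \cite{liugao}. (For $\beta>0$, the
proofs are the same under the convention $k=\lceil\beta\rceil-1$.) Put
$$\mathcal M=\big\{(f,g):f\in\mathcal P(\beta_0,L_0),\
g\in\mathcal P(\beta_1,L_1),\ g(0)\le m\big\}.$$
With $p=(1-\epsilon)f+\epsilon g$, the minimax risk over all estimators $T$ is
$$\mathcal R=\inf_T\sup_{(f,g)\in\mathcal M}\E_{p^n}\big(T-f(0)\big)^2.$$

\begin{thm}[{\cite[Theorem 2.1]{liugao}}]\label{thm:main}
Let $\beta_0,\beta_1\ge0$ and $L_0,L_1>0$. For all $n\ge1$,
$\epsilon\in[0,1/2]$ and $m\in[0,\infty]$,
$$\mathcal R\asymp[n^{-\frac{2\beta_0}{2\beta_0+1}}]\vee[\epsilon^2(1\wedge m)^2]
\vee[n^{-\frac{2\beta_1}{2\beta_1+1}}\epsilon^{\frac{2}{2\beta_1+1}}].$$
\end{thm}

We handle the first and third terms together through the bandwidth
$$h_*=n^{-\frac1{2\beta_0+1}}\wedge(n\epsilon^2)^{-\frac1{2\beta_1+1}}\in(0,1],$$
where the second entry is $\infty$ if $\epsilon=0$. The larger of those two terms
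is exactly $1/(nh_*)$, so Theorem~\ref{thm:main} is equivalent to
\begin{equation}\label{eq:goal}
\mathcal R\asymp\frac1{nh_*}+\epsilon^2(1\wedge m)^2 .
\end{equation}
Moreover, $nh_*^{2\beta_0+1}\le1$ and $n\epsilon^2h_*^{2\beta_1+1}\le1$, with
equality in at least one of the two. Hence
\begin{equation}\label{eq:balance}
(nh_*)^{-1/2}\le h_*^{\beta_0}+\epsilon h_*^{\beta_1}\le2(nh_*)^{-1/2}.
\end{equation}
The two halves of \eqref{eq:goal} are Theorems~\ref{thm:upper}
and~\ref{thm:lower} below.

\subsection{Upper Bounds}

The polynomials of degree at most $\lfloor\beta_0\vee\beta_1\rfloor$ form a
finite-dimensional subspace of $L^2[-1,1]$. So one of them, $K$, represents
evaluation at zero: $\int_{-1}^1KQ=Q(0)$ for every $Q$ in this subspace. Extend
$K$ by zero outside $[-1,1]$. The estimator of \cite{liugao} is
\begin{equation}\label{eq:kde}
\wh f_h(0)=\frac1{(1-\epsilon)nh}\sum_{i=1}^nK(X_i/h).
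\end{equation}

\begin{thm}\label{thm:upper}
For every $(f,g)\in\mathcal M$,
$$\E_{p^n}\big(\wh f_{h_*}(0)-f(0)\big)^2\lesssim
\frac1{nh_*}+\epsilon^2(1\wedge m)^2 .$$
\end{thm}

\subsection{Lower Bounds}

\begin{thm}\label{thm:lower}
The minimax risk satisfies
$$\mathcal R\gtrsim\frac1{nh_*}+\epsilon^2(1\wedge m)^2 .$$
\end{thm}

The first hypothesis consists of the two densities
\begin{equation}\label{eq:null}
f(x)=\sigma^{-1}\phi(x/\sigma),\qquad g(x)=(x/\sigma)^2f(x).
\end{equation}
By \eqref{eq:scaling}, $[f]_\beta$ and $[g]_\beta$ are finite multiples of
$\sigma^{-1-\beta}$. We can therefore fix $\sigma\ge1$, depending only on
$\beta_0,\beta_1,L_0,L_1$, such that
\begin{equation}\label{eq:sigma}
[f]_{\beta_j}+[g]_{\beta_j}\le L_j/2,\qquad j=0,1.
\end{equation}
Let $w=f-g$ and $w_h(x)=w(x/h)$. The second hypothesis is
\begin{equation}\label{eq:alt}
\wt f=f-a\,w_h-\frac{\epsilon}{1-\epsilon}\,t\,w,\qquad
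\wt g=g-b\,w_h+t\,w .
\end{equation}
The terms in $t$ exchange mass between the two components, and they cancel in
$\wt p=(1-\epsilon)\wt f+\epsilon\wt g$:
\begin{equation}\label{eq:diff}
p-\wt p=\big((1-\epsilon)a+\epsilon b\big)w_h .
\end{equation}

\begin{lemma}\label{lem:pair}
Let $0<h\le1$, $0\le a\le h^{\beta_0}/4$, $0\le b\le h^{\beta_1}/4$ and
$b\le t\le1/2$. Then:
\begin{enumerate}
\item $f,\wt f\in\mathcal P(\beta_0,L_0)$ and $g,\wt g\in\mathcal P(\beta_1,L_1)$;
\item $g(0)=0$, $\ \wt g(0)\le t-b$, and $f(0)-\wt f(0)\ge(a+\epsilon t)f(0)$;
\item $\chi^2(\wt p,p)\le4h(a+\epsilon b)^2$.
\end{enumerate}
\end{lemma}

The three terms of the rate can be read off from the separation
$$a+\epsilon t=a+\epsilon(t-b)+\epsilon b .$$
Here $a$ is the usual local perturbation of the target. The amount $t-b$ is the
part of the exchange that the constraint $\wt g(0)\le m$ allows outright. The
amount $b$ is the further part that becomes possible once a narrow dip is cut
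into the contamination density at the origin.

\section{Results for Arbitrary Contamination}\label{sec:arbitrary}

Now replace $g$ in \eqref{eq:model} by any probability distribution $G$, and let
$\mathcal R_{\rm arb}$ be the minimax risk over $f\in\mathcal P(\beta_0,L_0)$ and
all $G$. The estimator \eqref{eq:kde} and Lemma~\ref{lem:pair} also give the other
minimax rate of Liu and Gao.

\begin{thm}[{\cite[Theorem 4.1]{liugao}}]\label{thm:arb}
Let $\beta_0,L_0>0$. For all $n\ge1$ and $\epsilon\in[0,1/2]$, with constants
depending only on $\beta_0$ and $L_0$,
$$\mathcal R_{\rm arb}\asymp[n^{-\frac{2\beta_0}{2\beta_0+1}}]\vee
[\epsilon^{\frac{2\beta_0}{\beta_0+1}}].$$
\end{thm}

As in \cite{cgr18,liugao}, the second term comes from two hypotheses with the same
mixture. They can be written down directly, since $w_h/h$ is already a difference
of two densities.

\section{Discussion}\label{sec:discussion}

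\subsection{Comparison with the Original Proof}

The lower bound in \cite{liugao} rests on two piecewise functions made from a
mollifier (Lemmas 2.1 and 2.2 there) and on three constructions (Lemmas
6.2--6.4). The third construction has two linked bandwidths, two off-center bumps
to balance the mass, and four constants to tune. It requires $\beta_1\le\beta_0$
and $n\epsilon^2\ge1$, so the proof ends by distinguishing cases according to the
dominant term. All of this is replaced by \eqref{eq:null} and \eqref{eq:alt}, in
which $\sigma$ is the only constant that is not numerical.

The delicate point in either proof is the sign of the perturbed contamination
density near the origin. It cannot come from a positive lower bound on the
unperturbed density, which vanishes there. The wide perturbation has to dominate
the narrow one, and in our construction this is the inequality $w_h\le f$.

\subsection{Extensions to Higher Dimensions}

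The same proof gives the version of Theorem~\ref{thm:main} on $\mathbb R^d$ stated
in \cite[Theorem 5.1]{liugao}, with constants that also depend on $d$. There,
$[u]_\beta$ includes a maximum over the partial derivatives of order $k$. Define
$K$ on $[-1,1]^d$ in the same way, let $f$ be the $N(0,\sigma^2I_d)$ density, and
let $g(x)=(x_1/\sigma)^2f(x)$. Each change of variables now contributes $h^d$
instead of $h$. The variance bound becomes $1/(nh^d)$, and the last bound of
Lemma~\ref{lem:pair} becomes $4h^d(a+\epsilon b)^2$. With
$h_*=n^{-1/(2\beta_0+d)}\wedge(n\epsilon^2)^{-1/(2\beta_1+d)}$, we get
$$\mathcal R\asymp\frac1{nh_*^d}+\epsilon^2(1\wedge m)^2\asymp
[n^{-\frac{2\beta_0}{2\beta_0+d}}]\vee[\epsilon^2(1\wedge m)^2]\vee
[n^{-\frac{2\beta_1}{2\beta_1+d}}\epsilon^{\frac{2d}{2\beta_1+d}}].$$

\section{Proofs}\label{sec:proofs}

\subsection{Proof of Theorem \ref{thm:upper}}

Let $u\in\mathcal P(\beta_j,L_j)$ with $j\in\{0,1\}$. By Taylor's theorem,
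$u(x+y)$ differs by at most $L_j|y|^{\beta_j}$ from a polynomial in $y$ with
degree at most $\lfloor\beta_j\rfloor$ and constant term $u(x)$. The definition of
$K$ then gives, for all $x\in\mathbb R$ and $h>0$,
\begin{equation}\label{eq:bias}
\Big|\int K(z)u(x+hz)\,dz-u(x)\Big|\le2\|K\|_\infty L_jh^{\beta_j}.
\end{equation}
Taking $h=1$ and using that $u$ is a density, we find
$u(x)\le(1+2L_j)\|K\|_\infty$. So for $(f,g)\in\mathcal M$ we have
$f,g,p\lesssim1$ everywhere, and $g(0)\lesssim1\wedge m$. Since
$\epsilon\le1/2$,
$$\Var\big(\wh f_h(0)\big)\le\frac4{nh}\int K(z)^2p(hz)\,dz\lesssim\frac1{nh}.$$
The mean of $\wh f_h(0)$ is
$\int K(z)f(hz)\,dz+\frac\epsilon{1-\epsilon}\int K(z)g(hz)\,dz$, so
\eqref{eq:bias} at $x=0$ gives
$$\big|\E_{p^n}\wh f_h(0)-f(0)\big|\lesssim
h^{\beta_0}+\epsilon h^{\beta_1}+\epsilon(1\wedge m).$$
Add the variance and the squared bias, set $h=h_*$, and use \eqref{eq:balance}.
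\qed

\subsection{Proofs of Lemma \ref{lem:pair} and Theorem \ref{thm:lower}}

\begin{proof}[Proof of Lemma \ref{lem:pair}]
1. Since $\int w=0$, both $\wt f$ and $\wt g$ integrate to one. Since $g\ge0$,
$h\le1$, and $f(x)$ decreases in $|x|$, we have $w\le f$ and
$w_h\le f(\cdot/h)\le f$. Together with $\epsilon/(1-\epsilon)\le1$, this yields
$$\wt f\ge(1-a-t)f\ge0,\qquad\wt g\ge(1-t)g+(t-b)f\ge0 .$$
By \eqref{eq:sigma}, each of $[f]_{\beta_j}$, $[g]_{\beta_j}$ and $[w]_{\beta_j}$
is at most $L_j/2$. Hence, by \eqref{eq:scaling},
$$[\wt f]_{\beta_0}\le(1+ah^{-\beta_0}+t)\frac{L_0}2\le L_0,\qquad
[\wt g]_{\beta_1}\le(1+bh^{-\beta_1}+t)\frac{L_1}2\le L_1 .$$

2. Evaluate \eqref{eq:alt} at the origin, where $g(0)=0$ and
$w(0)=w_h(0)=f(0)\le1$.

3. We have $p\ge f/2\ge f(\cdot/h)/2$, and therefore
$$\int\frac{w_h^2}p\le2h\int\frac{w^2}f=2h\int(1-z^2)^2\phi(z)\,dz=4h .$$
Now apply \eqref{eq:diff}.
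\end{proof}

We use the two-point inequality of Brown and Low \cite{brownlow}, in the form in
which it is applied in \cite{polyanskiywu}.

\begin{lemma}\label{lem:twopoint}
Let $p>0$ and $\wt p$ be densities with $\chi^2(\wt p,p)\le1/n$. For any estimator
$T$ and any real numbers $\theta,\wt\theta$,
$$\E_{p^n}(T-\theta)^2\vee\E_{\wt p^n}(T-\wt\theta)^2\ge(\theta-\wt\theta)^2/9 .$$
\end{lemma}

\begin{proof}
Call the left side $R$. Under $p^n$, the likelihood ratio
$\prod_i\wt p(X_i)/p(X_i)$ has second moment $(1+\chi^2(\wt p,p))^n\le e$. By the
Cauchy--Schwarz inequality,
\[
|\theta-\wt\theta|\le\E_{\wt p^n}|T-\theta|+\E_{\wt p^n}|T-\wt\theta|
\le\sqrt{eR}+\sqrt R\le3\sqrt R .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Apply Lemma~\ref{lem:pair} with
$$h=h_*,\qquad a=\frac{h_*^{\beta_0}}4,\qquad b=\frac{h_*^{\beta_1}}4,\qquad
t=b+\frac{1\wedge m}4 .$$
By parts 1 and 2, both $(f,g)$ and $(\wt f,\wt g)$ belong to $\mathcal M$. By
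parts 2 and 3 and \eqref{eq:balance},
$$f(0)-\wt f(0)\ge\frac{f(0)}4\Big((nh_*)^{-1/2}+\epsilon(1\wedge m)\Big),
\qquad\chi^2(\wt p,p)\le\frac1n .$$
Since $f(0)^2=1/(2\pi\sigma^2)$, Lemma~\ref{lem:twopoint} gives
\[
\mathcal R\ge\frac1{288\pi\sigma^2}
\Big(\frac1{nh_*}+\epsilon^2(1\wedge m)^2\Big).\qedhere
\]
\end{proof}

This establishes \eqref{eq:goal}, and with it Theorem~\ref{thm:main}.

\subsection{Proof of Theorem \ref{thm:arb}}

Choose $K$ and $\sigma$ as before, with $(\beta_1,L_1)=(\beta_0,L_0)$.

For the upper bound, use \eqref{eq:kde} with
$h=n^{-1/(2\beta_0+1)}\vee\epsilon^{1/(\beta_0+1)}\ge\epsilon$. As $f$ and $K$ are
bounded, $\E K(X_1/h)^2\lesssim h+\epsilon\le2h$, so the variance is
$\lesssim1/(nh)\le h^{2\beta_0}$. By \eqref{eq:bias} and the boundedness of $K$,
the absolute bias is $\lesssim h^{\beta_0}+\epsilon/h\le2h^{\beta_0}$. The risk is
thus $\lesssim h^{2\beta_0}$, which is the claimed rate.

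For the lower bound, the first term follows from Theorem~\ref{thm:main}, because
$\mathcal R_{\rm arb}\ge\mathcal R$. For the second, we may assume $\epsilon>0$.
Apply Lemma~\ref{lem:pair} with $h=\epsilon^{1/(\beta_0+1)}$, $a=h^{\beta_0}/4$ and
$b=t=0$. Contaminate $f$ and $\wt f=f-aw_h$, respectively, by
$$q=\frac{g(\cdot/h)}h,\qquad\wt q=q+\frac{1-\epsilon}4\cdot\frac{w_h}h .$$
Both are densities, since $\wt q$ is a convex combination of $g(\cdot/h)/h$ and
$f(\cdot/h)/h$. As $\epsilon/(4h)=a$, we have
$(1-\epsilon)f+\epsilon q=(1-\epsilon)\wt f+\epsilon\wt q$.
Lemma~\ref{lem:twopoint} now gives
$\mathcal R_{\rm arb}\ge a^2f(0)^2/9\gtrsim\epsilon^{2\beta_0/(\beta_0+1)}$.
\qed

\end{document}
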